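\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumerate,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\grad}{\mathrm{grad}\,}
\newcommand{\Rm}{\mathrm{Rm}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Riemannian Federated Learning with Long Local Training:\\ Average Models, Not Gradient Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning saves communication by letting agents take many local steps. In Euclidean space, averaging the local models is the same as averaging the accumulated gradients. On a manifold the two differ, and RFedAGS adopts the second: it averages streams of transported gradients. This paper determines how much local training such aggregations tolerate. With local step size $\alpha$ and $K$ local steps, a stream acquires an explicit drift proportional to $\alpha^2K$, created by gradient noise and geometry, which averaging over agents does not reduce. We classify all aggregations that add up per-step increments, and show that the drift is always absent exactly when the sum telescopes, up to third order, to a function of the final model. On spheres, Stiefel manifolds and Grassmannians, no choice of retraction and vector transport achieves this for gradient streams. With the exponential mapping and parallel transport we obtain the exact small-step stability threshold. Under negative Ricci curvature, a large $\alpha^2K$ makes the minimizer unstable for every global step size, even with I.I.D. data. Finally, we give problems of condition number $\kappa$ on the hyperbolic plane where, with many agents and $n$ samples per agent per round, optimally tuned RFedAGS needs $\Theta(1+\kappa/\sqrt n)$ rounds, while model averaging needs $O(1+\kappa/n)$.
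\end{abstract}

\section{Introduction}

In federated learning (FL), agents train a common model on their own data and exchange only occasional messages with a server. When the model is a subspace, an orthonormal frame, a covariance matrix or a hyperbolic embedding, the task is
\begin{equation}\label{eq:prob}
\min_{x\in\M}F(x):=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}[f_i(x;\xi)],
\end{equation}
where $\M$ is a Riemannian manifold of dimension $d$.

A round of Federated Averaging (FedAvg)~\cite{MMRHA17} consists of $K$ stochastic gradient steps of size $\alpha$ at each agent, followed by a server aggregation (SA). For $\M=\mathbb R^d$ the SA has two equivalent descriptions:
\begin{enumerate}[(i)]
\item average the final local models;
\item average the sums of the local steps, and move the global model by the result.
\end{enumerate}
On a manifold they give different algorithms. The tangent mean of Li and Ma~\cite{LM23} generalizes~(i). The algorithm RFedAGS of Huang, Huang, Jawanpuria and Mishra~\cite{HHJM24} generalizes~(ii), by transporting each step to the tangent space of the global model. It accepts general retractions and vector transports, and its authors regard it as the more fundamental generalization. The purpose of local steps is to communicate rarely, so we ask which aggregations still work when $K$ is large.

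\paragraph{Related works.}
The fixed-step guarantees in~\cite{HHJM24} cover partial participation and non-I.I.D. data. They require $\alpha\varpi KL\le1$, where $\varpi$ is the global step size and $L$ a smoothness constant, and they contain an error term of order $\alpha^2K^2$. They therefore give no information when $\alpha K$ is large. Projection-based aggregations on embedded manifolds are studied in~\cite{ZHSJ24,PBMG26,PBGMB26}. One motivation for these methods is the Stiefel logarithm, which has no elementary formula~\cite{WL26}. We know of no earlier analysis of gradient streams for large $\alpha K$, and of no separation between (i) and (ii) in the number of rounds.

For Euclidean local SGD see~\cite{Sti19,GYM22}. The iterate bias of~\cite{GYM22} is a displacement of the local models. The effect found here is different: the local models converge to the right point while the message moves elsewhere. Our critical scale $K\sim\alpha^{-2}$ is also the time scale of the slow dynamics of SGD~\cite{LWA22}, and is the synchronization period recommended for deep networks in~\cite{GLAZH24}.

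Several ideas come from elsewhere. The Lyapunov equation for constant-step SGD is classical; see~\cite{DDB20,DJMS21}. A gradient stream is a discrete It\^o integral of a one-form along a random path~\cite{IM79,Eme89}, and the antisymmetric part of its drift is an area anomaly of the kind studied in~\cite{FGL15}. Our classification is in the spirit of Liv\v{s}ic's characterization of coboundaries~\cite{Liv72}. The topological fact behind Corollary~\ref{cor:top} is classical.

\begin{table}[ht]
\centering
\caption{Local training tolerated by each aggregation, and rounds needed to halve the distance to the minimizer on the problems of Theorem~\ref{th:rounds}.}
\begin{tabular}{llll}
\toprule
Aggregation & Geometry & Drift appears at & Rounds\\
\midrule
Gradient streams & non-flat retraction and transport & $K\asymp\alpha^{-2}$ & $\Theta(1+\kappa/\sqrt n)$\\
Gradient streams & flat retraction and transport & $K\gtrsim\alpha^{-3}$, if at all & ---\\
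Model averaging & arbitrary & no power of $1/\alpha$ & $O(1+\kappa/n)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Challenges.}
A noisy local path has length of order $\alpha K$, which tends to infinity in our regime. Adding up the norms of the transport errors is then useless, and their cancellations must be computed. A lower bound on rounds must also withstand tuning, since small steps and large batches suppress the noise.

\paragraph{Contributions.}
\begin{enumerate}[1.]
\item We find the limit of the uploaded message as $\alpha\to0$ with $\alpha^2K\to\lambda$, for every aggregation built from per-step increments (Theorem~\ref{th:limit}). This gives the limiting server dynamics under non-I.I.D. data and partial participation.
\item We classify these aggregations by the exact power of $1/\alpha$ at which they fail (Theorem~\ref{th:class}). On a compact manifold with finite fundamental group, every version of RFedAGS fails at the earliest possible power (Corollary~\ref{cor:top}).
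\item For the exponential mapping and parallel transport, we express the stability threshold through the curvature tensor and the noise covariance (Theorem~\ref{th:curv}). For isotropic hyperbolic Fr\'echet means we solve the limiting dynamics globally (Theorem~\ref{th:mean}).
\item We prove matching bounds on the rounds of tuned RFedAGS on an explicit family, and a polynomial separation from the tangent mean (Theorem~\ref{th:rounds}).
\end{enumerate}

\paragraph{Notations.}
We write $\R$ for a smooth retraction, $\Exp$ for the exponential mapping, $\mathcal T_{y\to x}:\T_y\M\to\T_x\M$ for a smooth vector transport, and $\mathcal P_{y\to x}$ for parallel transport along the minimizing geodesic. The curvature tensor $\Rm$ is signed so that $\langle\Rm(u,v)v,u\rangle\ge0$ on the sphere, and $\mathrm{Ric}$ is the Ricci tensor. The hyperbolic space $\mathcal H^d$ has curvature $-1$.

\section{Server Aggregation by Streams}

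Appendix~\ref{app:A} collects the geometric facts that we use. Fix an open set $\W\subseteq\M$.

\paragraph{A class of aggregations.}
Descriptions (i) and (ii) both add up one contribution per local step.

\begin{definition}
A \emph{stream rule} on $\W$ is a smooth map $m_x(y,v)\in\T_x\M$, defined for $x,y\in\W$ and small $v\in\T_y\M$, with $m_x(y,0)=0$ and $\mathrm D_vm_x(x,0)=\mathrm{id}$.
\end{definition}

Here $x$ is the global model, $y$ the local model and $v$ the local step. Algorithm~\ref{alg} is the resulting method, where $G_i$ is the stochastic (mini-batch) gradient of agent $i$.

\begin{algorithm}[ht]
\caption{Riemannian FL with a stream rule $m$}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\For{each participating agent $i\in\mathcal S_t$}
\State $y_0\gets x_t$;
\For{$k=0,\dots,K-1$}
\State draw a fresh sample $\xi_k$; set $v_k\gets-\alpha G_i(y_k,\xi_k)$ and $y_{k+1}\gets\R_{y_k}(v_k)$;
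\EndFor
\State upload $\zeta^i\gets\sum_{k<K}m_{x_t}(y_k,v_k)$;
\EndFor
\State $x_{t+1}\gets\R_{x_t}\big(\varpi\sum_{i\in\mathcal S_t}w_t^i\zeta^i\big)$;
\EndFor
\end{algorithmic}
\end{algorithm}

The two main examples are
\begin{align}
m_x(y,v)&=\mathcal T_{y\to x}\,v,\tag{AGS}\label{AGS}\\
m_x(y,v)&=\varphi_x(\R_y(v))-\varphi_x(y),\tag{MA}\label{MA}
\end{align}
where $\varphi_x:\W\to\T_x\M$ satisfies $\varphi_x(x)=0$ and $\mathrm d\varphi_x(x)=\mathrm{id}$. Rule~\eqref{AGS} is RFedAGS. Rule~\eqref{MA} is model averaging, because its upload is $\varphi_x(y_K)$. Taking $\R=\Exp$ and $\varphi_x=\Exp_x^{-1}$ gives the tangent mean. On an embedded manifold one may instead let $\varphi_x(y)$ be the orthogonal projection of $y-x$ onto $\T_x\M$, so model averaging does not require a logarithm.

\paragraph{Partial participation.}
The sets $\mathcal S_t$ and weights $w_t^i$ are arbitrary, provided that they are independent of the gradient samples and do not depend on $\alpha$ or $K$. This includes $w_t^i=1/|\mathcal S_t|$ and the inverse-probability and inverse-frequency weights of~\cite{HHJM24}. We condition on them.

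\paragraph{The defect of a rule.}
The retraction determines a torsion-free connection $\nabla$ by the requirement that, for all smooth functions $h$,
\begin{equation}\label{eq:conn}
(\nabla\mathrm dh)(y)[u,v]=\mathrm D^2(h\circ\R_y)(0)[u,v].
\end{equation}
For $\R=\Exp$ it is the Levi-Civita connection. For fixed $x$, the map $\omega_x(y):=\mathrm D_vm_x(y,0)$ is a one-form in $y$ with values in $\T_x\M$. We define the \emph{defect} of the rule by
\begin{equation}\label{eq:defect}
\mathcal E_x(y)[u,v]:=(\nabla_u\omega_x)(v)-\mathrm D_v^2m_x(y,0)[u,v],\qquad u,v\in\T_y\M.
\end{equation}
By~\eqref{eq:conn}, the defect of~\eqref{MA} is zero.

\section{Stability Analysis}\label{sec3}

The proofs for this section are in Appendix~\ref{app:B}.

\subsection{Assumptions}

We describe the problem of one agent and omit its index.

\begin{assumption}\label{ass1}
The function $f$ is $C^3$ on $\W$, and $\E[G(y,\xi)]=\grad f(y)$. On compact subsets of $\W$, the vector fields $G(\cdot,\xi)$ are bounded and Lipschitz, uniformly in $\xi$.
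\end{assumption}

\begin{assumption}\label{ass2}
There is $x^*\in\W$ with $\grad f(x^*)=0$ and $H:=\mathrm{Hess}f(x^*)\succ0$.
\end{assumption}

The \emph{basin} $\mathcal B$ is the open set of points $x$ whose gradient flow $y_x(\tau)$ stays in $\W$ and converges to $x^*$. Let $g=G(x^*,\xi)$ be the gradient noise at the minimizer, let $\Sigma$ be its covariance, and let $Q$ solve $HQ+QH=\Sigma$. For $x\in\mathcal B$ and an orthonormal basis $(e_a)$ of $\T_{x^*}\M$, put
\begin{equation}\label{eq:AV}
A(x)=\int_0^\infty\omega_x(y_x(\tau))\,\dot y_x(\tau)\,\mathrm d\tau,\qquad
V(x)=-\sum_{a=1}^d\mathcal E_x(x^*)[Qe_a,He_a].
\end{equation}
The vector $A(x)$ is the upload of the noiseless flow. We call $V(x)$ the \emph{drift}.

\subsection{The limit of long local training}

\begin{theorem}\label{th:limit}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold, and let $\alpha\to0$, $\alpha K\to\infty$ and $\alpha^2K\to\lambda\in[0,\infty)$. Then the local iterates started at $x$ stay in $\W$ with probability tending to one, and
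\[
y_K\to x^*,\qquad \zeta\to A(x)+\lambda V(x)
\]
in probability, uniformly for $x$ in compact subsets of $\mathcal B$.

Consequently, if every agent satisfies the assumptions, then for fixed $T$ the iterates of Algorithm~\ref{alg} converge in probability to those of
\begin{equation}\label{eq:server}
\bar x_1=x_1,\qquad \bar x_{t+1}=\R_{\bar x_t}\Big(\varpi\sum_{i\in\mathcal S_t}w_t^i\big(A_i(\bar x_t)+\lambda V_i(\bar x_t)\big)\Big),
\end{equation}
provided that $\bar x_1,\dots,\bar x_T$ lie in the basins of all agents.
\end{theorem}

The drift comes from the noise but is deterministic. With I.I.D. data it is the same for all agents, so adding agents does not reduce it.

\subsection{Which aggregations tolerate long local training}

In this subsection $\W$ is a sufficiently small geodesic ball around a given point. A \emph{test problem} is one that satisfies Assumptions~\ref{ass1} and~\ref{ass2} with $G(\cdot,\xi)=\grad f(\cdot;\xi)$, and whose sample losses all have Hessian eigenvalues in $[1/2,2]$ on $\W$.

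\begin{definition}
The \emph{order} $J\in\{2,3,\dots,\infty\}$ of a rule is the supremum of the integers $j\ge3$ for which there are smooth maps $\varphi_x:\W\to\T_x\M$ with $\varphi_x(x)=0$ and
\begin{equation}\label{eq:tel}
m_x(y,v)=\varphi_x(\R_y(v))-\varphi_x(y)+O(\|v\|^j)\qquad\text{for all }x,y\in\W.
\end{equation}
If there is no such $j$, then $J=2$.

The pair $(\R,\mathcal T)$ is \emph{flat} on $\W$ if there is a local diffeomorphism $\varphi:\W\to\mathbb R^d$ in whose coordinates $\R_y(v)=y+v+O(\|v\|^3)$ and $\mathcal T_{y\to x}=\mathrm{id}$.
\end{definition}

\begin{theorem}\label{th:class}
Consider a rule of order $J$, and let $\alpha\to0$ and $\alpha K\to\infty$. All limits are in probability.
\begin{enumerate}[1.]
\item If $\alpha^jK\to0$ for some finite $j$ with $2\le j\le J$, then $\zeta\to A(x)$ for every problem satisfying Assumptions~\ref{ass1} and~\ref{ass2} and every $x\in\mathcal B$. If $J\ge3$, then $A(x)=\varphi_x(x^*)$.
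\item If $J<\infty$, there are a test problem, a point $x\in\mathcal B$ and a vector $V_J\neq0$ such that $\zeta\to A(x)+\lambda V_J$ whenever $\alpha^JK\to\lambda\in[0,\infty)$.
\item The rule~\eqref{AGS} has order $J\ge3$ if and only if $(\R,\mathcal T)$ is flat on $\W$.
\end{enumerate}
\end{theorem}

Thus a rule is free of drift at $K\asymp\alpha^{-2}$ exactly when it is model averaging up to third order. For gradient streams, this means that the method is Euclidean FedAvg in a chart, up to third order and with the gradient taken in the Riemannian metric. Topology can rule this out.

\begin{corollary}\label{cor:top}
Let $\M$ be compact, of positive dimension and with finite fundamental group. For every smooth retraction and vector transport, there is a point of $\M$ such that~\eqref{AGS} has order $2$ on every sufficiently small ball around it.
\end{corollary}

This covers the spheres, Stiefel manifolds and Grassmannians in $\mathbb R^p$ for $p\ge3$. On each such ball there is a well-conditioned problem for which all local models converge to the minimizer, while the limiting upload is unbounded in $\lambda$.

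\subsection{The stability threshold}

Suppose now that the data are I.I.D. and the weights sum to one. Then~\eqref{eq:server} iterates the map
\[
\Phi(x)=\R_x\big(\varpi(A(x)+\lambda V(x))\big).
\]
We call $x^*$ \emph{attracting} if all orbits starting near it converge to it linearly. We call it \emph{unstable} if some orbits starting arbitrarily near it leave a fixed neighborhood. For~\eqref{MA} one has $\mathrm D\Phi(x^*)=(1-\varpi)I$ for every $\lambda$; see~\eqref{eq:Alin}.

\begin{theorem}\label{th:curv}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold, and use~\eqref{AGS} with $\R=\Exp$ and $\mathcal T=\mathcal P$. Define
\[
\mathcal Jw=\frac12\sum_{a=1}^d\Rm(w,Qe_a)He_a,\qquad \varrho=\E[\mathrm{Ric}(g,g)].
\]
Then $\Phi(x^*)=x^*$ and
\[
\mathrm D\Phi(x^*)=I-\varpi(I+\lambda\mathcal J),\qquad
\langle\mathcal Jw,w\rangle=\tfrac14\E\langle\Rm(w,g)g,w\rangle .
\]
In particular:
\begin{enumerate}[1.]
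\item For $\varpi=1$, the minimizer is attracting if the spectral radius of $\lambda\mathcal J$ is less than $1$, and unstable if it is greater than $1$.
\item If $\varrho<0$ and $\lambda>4d/|\varrho|$, the minimizer is unstable for every $\varpi>0$.
\item If $\varrho\ge0$, the minimizer is unstable for $\varpi>2/(1+\lambda\varrho/(4d))$. If all sectional curvatures at $x^*$ are nonnegative, it is attracting for all sufficiently small $\varpi>0$.
\end{enumerate}
\end{theorem}

Item~1 contains a positive result. In the small-step limit, RFedAGS with $\varpi=1$ converges locally for $K$ up to a constant times $\alpha^{-2}$, far beyond the range $K\le1/(\alpha L)$ of~\cite{HHJM24}. Item~2 applies to \emph{every} problem with $\Sigma\neq0$ on $\mathcal H^d$, $d\ge2$. On positive definite matrices with the affine-invariant metric, it applies unless the noise is almost surely a multiple of $x^*$.

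\begin{remark}
An It\^o-type correction does not repair the parallel-transported stream. Adding a term quadratic in $v$ changes only the symmetric part of the defect. By~\eqref{eq:Elin} and the Bianchi identity, $\mathcal E_x(x^*)[u,v]-\mathcal E_x(x^*)[v,u]=-\frac12\Rm(u,v)w+O(\|w\|^2)$ at $x=\Exp_{x^*}(w)$. The order therefore remains $2$ wherever the curvature is nonzero.
\end{remark}

\subsection{The cost in communication rounds}

On a well-conditioned problem one can avoid the drift by stopping local training early. On an ill-conditioned problem the drift can appear while local training is still making progress. The next result shows that tuning then cannot remove its cost.

Use coordinates $(s,z)\in\mathbb R^2$ on $\mathcal H^2$ with metric $\cosh^2\!z\,\mathrm ds^2+\mathrm dz^2$. For $\kappa\ge10$, give every agent the loss
\begin{equation}\label{eq:inst}
f(s,z;\xi)=\tfrac12(z-\xi)^2+\kappa^{-1}\log\cosh s,\qquad \xi=\pm\tfrac1{20}\text{ with equal probability}.
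\end{equation}
The objective is geodesically convex with minimizer $x^*=(0,0)$. On $\{|s|\le1,\,|z|\le1/10\}$ its Hessian eigenvalues lie in $[1/(3\kappa),2]$.

We use $\Exp$ and $\mathcal P$, start at $x_1=(1,0)$, and study the \emph{mean iteration} $x_{t+1}=\Exp_{x_t}(\varpi_t\E[\zeta])$. For any fixed number of rounds, this is the limit in probability of Algorithm~\ref{alg} as the number of equally weighted participants grows. Indeed, the upload is a continuous function of $x_t$ and of finitely many signs, so the law of large numbers applies.

A \emph{tuning with budget $n$} is a sequence of step sizes, local step counts and batch sizes with
\begin{equation}\label{eq:tuning}
0<\alpha_t\le1,\qquad K_tB_t\le n,\qquad 0<\varpi_t\min\{1,\alpha_tK_t\}\le4 .
\end{equation}

\begin{theorem}\label{th:rounds}
The mean iteration on~\eqref{eq:inst} has the following properties.
\begin{enumerate}[1.]
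\item If $\sqrt n\le\kappa/1600$, then for every tuning with budget $n$, RFedAGS satisfies
\[
\dist(x_{T+1},x^*)\ge\exp(-1600\,T\sqrt n/\kappa).
\]
\item With $K=n$, $B=\varpi=1$ and $\alpha=\min\{1,10/\sqrt n\}$, RFedAGS satisfies
\[
\dist(x_{T+1},x^*)\le\exp\big(-\tfrac T4\min\{1,\sqrt n/\kappa\}\big).
\]
\item With $K=n$ and $B=\varpi=\alpha=1$, the tangent mean satisfies
\[
\dist(x_{T+1},x^*)\le\exp\big(-\tfrac T4\min\{1,n/\kappa\}\big).
\]
\item For constant parameters with $\alpha\le1$, $\alpha^2K\ge40000B$ and $\alpha\kappa\ge4000B$, RFedAGS satisfies $\dist(x_t,x^*)\to\infty$ for every $\varpi>0$.
\end{enumerate}
\end{theorem}

To halve the distance, the tangent mean needs $O(1)$ rounds and $O(\kappa)$ samples per agent. RFedAGS needs $nT^2=\Omega(\kappa^2)$. With the same total budget $nT=O(\kappa)$, it therefore needs $\Omega(\kappa)$ rounds, the same order as without local training.

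\begin{remark}
For constant parameters the last condition in~\eqref{eq:tuning} loses nothing. On the loss $u^2/2$ over $\mathbb R$, one round multiplies $u$ by $1-\varpi(1-(1-\alpha)^K)$, and this is less than $-1$ when the condition fails. Add this loss on a second factor and start from $u\neq0$. The lower bound on rounds then holds on $\mathcal H^2\times\mathbb R$ for every convergent constant tuning with $\alpha\le1$. Up to scaling, this product is the manifold of $2\times2$ positive definite matrices.
\end{remark}

\section{An Exactly Solvable Example}

\paragraph{Fr\'echet mean computation.}
Let all agents have the loss $f(y;\xi)=\frac12\dist^2(y,\xi)$ on $\mathcal H^d$, $d\ge2$, with batch size one. Suppose that the law of $\xi$ is compactly supported and invariant under the isometries fixing $x^*$. Put $\sigma^2=\E[\dist^2(x^*,\xi)]$.

\begin{theorem}[Proved in Appendix~\ref{app:mean}]\label{th:mean}
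Run RFedAGS with $\Exp$, $\mathcal P$, weights summing to one and $\varpi\in(0,1]$. In the limit of Theorem~\ref{th:limit}, the distances $r_t=\dist(\bar x_t,x^*)$ satisfy
\[
r_{t+1}=(1-\varpi)r_t+2\varpi\theta\tanh(r_t/2),\qquad\theta=\frac{(d-1)\lambda\sigma^2}{4d}.
\]
If $\theta\le1$, then $r_t\to0$. If $\theta>1$ and $r_1>0$, then $r_t$ converges to the positive solution of $r=2\theta\tanh(r/2)$, which lies in $(2\theta-2,2\theta)$.
\end{theorem}

Beyond the threshold, the server settles at a wrong point whose distance from the mean grows linearly with $\alpha^2K$. In the same limit, the tangent mean with $\varpi=1$ returns $x^*$ after one round for every $\lambda$.

\section{Conclusions}

The two descriptions of FedAvg separate on a curved space at $K\asymp\alpha^{-2}$. Below this scale gradient streams have no drift. At this scale, the only stream rules free of drift are those that average models up to third order, and the difference can cost a factor $\kappa$ in communication. These results are consistent with~\cite{HHJM24}, whose bounds are informative only for small $\alpha K$.

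Theorems~\ref{th:limit}--\ref{th:curv} and~\ref{th:mean} concern small steps and any number of agents. Theorem~\ref{th:rounds} concerns finite steps and many agents. It gives a separation on one family of problems, and does not assert that model averaging is faster on every problem. Transports that depend on the whole local path lie outside our classification.

\appendix

\section{Preliminaries}\label{app:A}

\paragraph{Retraction coordinates.}
In a chart, the connection~\eqref{eq:conn} has Christoffel symbols $-\mathrm D^2\R_y(0)$. Near $x^*$ we use the chart $\R_{x^*}^{-1}$ with an orthonormal basis of $\T_{x^*}\M$, and write $|\cdot|$ for the coordinate norm. In this chart $x^*=0$ and $\R_0(v)=v$, so the Christoffel symbols vanish at $0$. Also $\grad f(y)=Hy+O(|y|^2)$.

\paragraph{The defect of parallel transport.}
Take~\eqref{AGS} with $\Exp$ and $\mathcal P$. Let $\gamma(\epsilon,\cdot):[0,1]\to\M$ be the geodesic from $\Exp_y(\epsilon u)$ to $x$. Let $Z$ be parallel along each of these geodesics, with $Z(\epsilon,0)$ the parallel transport of $v$ along $\epsilon\mapsto\Exp_y(\epsilon u)$. Then $\mathcal E_x(y)[u,v]=\partial_\epsilon Z(0,1)$. Since $\mathrm D_t\mathrm D_\epsilon Z=\Rm(\partial_t\gamma,\partial_\epsilon\gamma)Z$ and $\mathrm D_\epsilon Z=0$ at $t=0$,
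\begin{equation}\label{eq:hol}
\mathcal E_x(y)[u,v]=\int_0^1\mathcal P_{\gamma(t)\to x}\,\Rm\big(\dot\gamma(t),Y(t)\big)Z(t)\,\mathrm dt.
\end{equation}
Here everything is evaluated at $\epsilon=0$, and $Y$ is the Jacobi field with $Y(0)=u$ and $Y(1)=0$. For $x=\Exp_y(w)$ we have $Y(t)=(1-t)u+O(\|w\|^2)$ in a parallel frame. Hence
\begin{equation}\label{eq:Elin}
\mathcal E_x(y)[u,v]=\tfrac12\Rm(w,u)v+O(\|w\|^2).
\end{equation}

\paragraph{The hyperboloid model.}
Let $\langle x,y\rangle_{\mathcal L}=-x_0y_0+x_1y_1+x_2y_2$. On $\mathcal H^2=\{\langle x,x\rangle_{\mathcal L}=-1,\ x_0>0\}$, with $\ell=\|v\|$ and $r=\dist(x,y)$,
\begin{equation}\label{eq:hyp}
\begin{gathered}
\Exp_y(v)=y\cosh\ell+v\,\frac{\sinh\ell}{\ell},\qquad
\Exp_x^{-1}(y)=\frac{r}{\sinh r}(y-x\cosh r),\\
\mathcal P_{y\to x}v=v+\frac{\langle x,v\rangle_{\mathcal L}}{1+\cosh r}(x+y).
\end{gathered}
\end{equation}
The point with coordinates $(s,z)$ is $(\cosh z\cosh s,\cosh z\sinh s,\sinh z)$. An orthonormal frame there is
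\[
e_s=(\sinh s,\cosh s,0),\qquad e_z=(\sinh z\cosh s,\sinh z\sinh s,\cosh z).
\]

\paragraph{Two standard results.}
A recursion with increments $O(\alpha)$ whose conditional means are $\alpha X+O(\alpha^2)$, for a locally Lipschitz field $X$, follows the flow of $X$ over $\tau/\alpha$ steps. The convergence is uniform in probability, and uniform over compact sets of initial points whose flow exists up to time $\tau$~\cite{KY03}.

A fixed point of a map $w\mapsto Mw+O(|w|^2)$ is attracting if the spectral radius of $M$ is less than $1$, and unstable if it is greater than $1$~\cite{Ela05}.

\section{Proofs}\label{app:B}

\subsection{Supporting lemmas}

Work in retraction coordinates and put $U=f-f(x^*)$. On a small closed coordinate ball, the quantities $U(y)$, $|y|^2$ and $\|\grad f(y)\|^2$ are comparable. Choose $c_0>0$ so that the part of this ball where $U\le c_0$ lies in the ball of half the radius. Let $U_k=U(y_k)$, let $\nu$ be the first $k$ with $U_k>c_0$, and let $I_k$ be the indicator of $\{k<\nu\}$. We write $\E_k$ for expectation given the samples before step $k$. The constants $c,C>0$ do not depend on $\alpha$, $k$, $K$ or $\delta$.

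\begin{lemma}\label{lem:mom}
For all sufficiently small $\alpha$ and $\delta$, if $|y_0|\le\delta$ then
\[
\big(\E[I_k|y_k|^4]\big)^{1/4}\le C\big(\delta e^{-c\alpha k}+\sqrt\alpha\big),\qquad
\mathbb P(\nu\le K)\le C(1+K)e^{-c/\alpha}.
\]
\end{lemma}

\begin{proof}
For $k<\nu$ we have
\[
\Delta_k:=U_{k+1}-U_k=-\alpha\langle\grad f(y_k),G(y_k,\xi_k)\rangle+O(\alpha^2).
\]
Thus $\E_k\Delta_k\le-c\alpha U_k+C\alpha^2$ and $\Delta_k^2\le C(\alpha^2U_k+\alpha^4)$. By Young's inequality,
\[
\E_kU_{k+1}^2\le(1-2c\alpha)U_k^2+C\alpha^2U_k+C\alpha^4\le(1-c\alpha)U_k^2+C\alpha^3 .
\]
Since $I_{k+1}\le I_k$, iterating gives the first claim.

For a small constant $\beta>0$, Hoeffding's lemma gives, on $\{k<\nu\}$,
\[
\E_ke^{\beta\Delta_k/\alpha}\le\exp\big((C\beta^2-\beta)\|\grad f(y_k)\|^2+C\beta\alpha\big)\le\exp\big(\beta(C\alpha-cU_k)\big).
\]
If $cU_k\ge C\alpha$, the right side is at most $1$. Otherwise $e^{\beta U_k/\alpha}$ is bounded by a constant. In both cases $\E_ke^{\beta U_{k+1}/\alpha}\le e^{\beta U_k/\alpha}+C$. Stopping at $\min\{\nu,K\}$ yields
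\[
e^{\beta c_0/\alpha}\,\mathbb P(\nu\le K)\le e^{\beta U_0/\alpha}+CK.
\]
Finally, $U_0\le c_0/2$ when $\delta$ is small.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $h(y,v)$ be smooth and vector-valued, with $h(y,0)=0$ and $\mathrm D_vh(0,0)=0$. Put $h_1=\mathrm D_y\mathrm D_vh(0,0)$, whose first argument is the $y$-direction, and $h_2=\mathrm D_v^2h(0,0)$. If $|y_0|\le\delta$ and $\alpha^2K$ is bounded, then
\[
\sum_{k<K}I_kh(y_k,v_k)=\sum_{k<K}I_k\Big(-\alpha h_1[y_k,Hy_k]+\frac{\alpha^2}2\E h_2[g,g]\Big)+\mathrm{err},
\qquad \E|\mathrm{err}|\le C(\delta+\sqrt\alpha).
\]
The constant depends on the bound for $\alpha^2K$ and on the $C^3$ norm of $h$.
\end{lemma}

\begin{proof}
Taylor's formula gives
\[
h(y,v)=\mathrm D_vh(y,0)v+\tfrac12h_2[v,v]+O(|y||v|^2+|v|^3),\qquad \mathrm D_vh(y,0)=h_1[y,\cdot]+O(|y|^2).
\]
We have $\E_kv_k=-\alpha Hy_k+O(\alpha|y_k|^2)$, and $G$ is Lipschitz. Hence, for $k<\nu$,
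\[
\E_kh(y_k,v_k)=-\alpha h_1[y_k,Hy_k]+\frac{\alpha^2}{2}\E h_2[g,g]+O(\alpha|y_k|^3+\alpha^2|y_k|+\alpha^3).
\]
By Lemma~\ref{lem:mom}, the remainders have total expectation at most $C(\delta^3+\alpha\delta+\alpha^{5/2}K)\le C(\delta+\sqrt\alpha)$.

The differences $I_k(h-\E_kh)$ are martingale increments of size at most $CI_k(\alpha|y_k|+\alpha^2)$. By Lemma~\ref{lem:mom} again, their sum has second moment at most $C(\alpha\delta^2+\alpha^3K)\le C\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:limit}}

Fix a compact subset of $\mathcal B$ and a small $\delta>0$. On this set the flow converges to $x^*$ exponentially and uniformly, so $A$ is continuous. Choose $\tau$ such that $|y_x(\tau)|\le\delta/2$ and the part of the integral in~\eqref{eq:AV} beyond $\tau$ has norm at most $\delta$. Apply the flow approximation of Appendix~\ref{app:A} to the pair formed by $y_k$ and the partial upload. With probability tending to one, after $\lceil\tau/\alpha\rceil$ steps the iterate has norm at most $\delta$, and the partial upload is within $2\delta$ of $A(x)$.

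Restart the count at this step. The remaining number of steps, still denoted by $K$, satisfies $\alpha K\to\infty$ and $\alpha^2K\to\lambda$. By Lemma~\ref{lem:mom}, $\mathbb P(\nu>K)\to1$ and $y_K\to0$ in probability. Below, $\approx$ means equality on $\{\nu>K\}$ up to a term whose expected norm on that event is at most $C\delta+o(1)$. Put $\widehat Q=\alpha\sum_{k<K}y_ky_k^\top$.

First apply Lemma~\ref{lem:sum} to $h(y,v)=\R_y(v)\R_y(v)^\top-yy^\top$. Here $h_1[y,v]=yv^\top+vy^\top$ and $h_2[v,v]=2vv^\top$. The sum telescopes to $y_Ky_K^\top-y_0y_0^\top\approx0$, so $H\widehat Q+\widehat QH\approx\lambda\Sigma$. Since $H\succ0$, this gives
\begin{equation}\label{eq:Qhat}
\widehat Q\approx\lambda Q .
\end{equation}

Next apply the lemma to $h(y,v)=m_x(y,v)-\omega_x(0)(\R_y(v)-y)$. The Christoffel symbols vanish at $0$ and $\R_0(v)=v$. Therefore $h_1[u,v]=(\nabla_u\omega_x)(v)$ and $h_2=\mathrm D_v^2m_x(0,0)$. The subtracted terms telescope to $\omega_x(0)(y_K-y_0)\approx0$. With~\eqref{eq:Qhat} we obtain
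\[
\sum_{k<K}m_x(y_k,v_k)\approx-\lambda\sum_ah_1[Qe_a,He_a]+\frac\lambda2\E h_2[g,g].
\]
The form $h_2$ is symmetric, and the symmetric part of $QH$ is $\Sigma/2$. Hence $\frac12\E h_2[g,g]=\sum_ah_2[Qe_a,He_a]$, and the right side equals $\lambda V(x)$.

All constants are uniform in $x$. Use Markov's inequality, let $\alpha\to0$, and then let $\delta\to0$. This proves the first claim. The second follows by induction on $t$ from the locally uniform convergence and the continuity of $A_i$, $V_i$ and $\R$. \qed

\subsection{Proofs of Theorem~\ref{th:class} and Corollary~\ref{cor:top}}

\paragraph{The order is at least $3$ exactly when the defect vanishes.}
If~\eqref{eq:tel} holds with $j=3$, then $\omega_x=\mathrm d\varphi_x$, and $\mathrm D_v^2m_x(y,0)=\nabla\mathrm d\varphi_x$ by~\eqref{eq:conn}. So $\mathcal E=0$.

Conversely, let $\mathcal E=0$. Then $\nabla\omega_x$ is symmetric. As $\nabla$ is torsion-free, $\omega_x$ is closed. On the ball $\W$ we can write $\omega_x=\mathrm d\varphi_x$ with $\varphi_x(x)=0$. By~\eqref{eq:conn} and~\eqref{eq:defect}, the maps $m_x(y,v)$ and $\varphi_x(\R_y(v))-\varphi_x(y)$ have the same first and second derivatives at $v=0$. This is~\eqref{eq:tel} with $j=3$.

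\paragraph{Test problems.}
Given $x,x^*\in\W$, put $u(y)=\Exp_{x^*}^{-1}(y)$ and
\begin{equation}\label{eq:test}
f(y;\xi)=\tfrac12\langle Hu(y),u(y)\rangle+\langle\xi,u(y)\rangle,
\end{equation}
where $\xi\in\T_{x^*}\M$ is centered and finitely supported. Then $g=\xi$. Since $\W$ is small, this is a test problem when $H$ is near $I$ and $\xi$ is small. For $H=I$, the flow from $x$ follows the geodesic to $x^*$, which lies in $\W$. By continuity, $x\in\mathcal B$ for all $H$ sufficiently near $I$.

\paragraph{Item 1.}
For $j=2$ this is Theorem~\ref{th:limit} with $\lambda=0$. Let $j\ge3$. Then $K$ grows at most polynomially in $1/\alpha$. The flow approximation and Lemma~\ref{lem:mom} show that $y_K\to x^*$, and that the iterates stay in a fixed compact subset of $\W$ with probability tending to one. On that event, \eqref{eq:tel} gives $\zeta=\varphi_x(y_K)+O(\alpha^jK)$. Finally, $A(x)=\varphi_x(x^*)$ because $\omega_x=\mathrm d\varphi_x$.

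\paragraph{Item 2 for $J=2$.}
Choose $x,x^*$ with $\mathcal E_x(x^*)\neq0$. The map
\[
(Q,H)\mapsto\sum_{a,b}(QH)_{ab}\,\mathcal E_x(x^*)[e_a,e_b]
\]
is bilinear on pairs of symmetric matrices. It is nonzero, because every $e_ae_b^\top$ is a product of two symmetric matrices. Hence it is nonzero at pairs $(Q,H)$ arbitrarily near $(I,I)$. For such a pair $HQ+QH\succ0$. Take~\eqref{eq:test} with noise covariance $\epsilon^2(HQ+QH)$ and $\epsilon$ small. Then $V(x)\ne0$, and Theorem~\ref{th:limit} applies.

\paragraph{Item 2 for $3\le J<\infty$.}
The remainder in~\eqref{eq:tel} is $p_{x,y}(v)+O(\|v\|^{J+1})$, where $p_{x,y}$ is a homogeneous polynomial of degree $J$ that depends smoothly on $y$. By the definition of $J$, there are $x$, $x^*$ and a small vector $w$ with $p_{x,x^*}(w)\neq0$. Take~\eqref{eq:test} with $H=I$, and let $\xi=-2w$ with probability $1/3$ and $\xi=w$ otherwise. As in Item~1,
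\[
\zeta=\varphi_x(y_K)+\alpha^J\sum_{k<K}p_{x,y_k}\big(-G(y_k,\xi_k)\big)+O(\alpha^{J+1}K).
\]
The initial phase has $O(1/\alpha)=o(K)$ steps, so Lemma~\ref{lem:mom} gives $K^{-1}\sum_{k<K}\dist(y_k,x^*)\to0$ in probability. We may therefore replace $y_k$ by $x^*$ in the sum. The law of large numbers gives the claim with
\[
V_J=\E\,p_{x,x^*}(-\xi)=\tfrac13\big(2^J+2(-1)^J\big)p_{x,x^*}(w)\ne0 .
\]

\paragraph{Item 3.}
For~\eqref{AGS} we have $\omega_x(y)=\mathcal T_{y\to x}$ and $\mathcal E_x=\nabla\omega_x$. Suppose that $J\ge3$, and fix $o\in\W$. The form $\omega_o=\mathrm d\varphi_o$ is parallel and equals the identity at $o$, so it is invertible everywhere. Thus $\varphi:=\varphi_o$ is a local diffeomorphism. By~\eqref{eq:tel}, $\R_y(v)=y+v+O(\|v\|^3)$ in its coordinates. The forms $\omega_x$ and $\mathrm d\varphi(x)^{-1}\mathrm d\varphi$ are parallel and agree at $x$, so they agree on $\W$. This says that $\mathcal T_{y\to x}=\mathrm{id}$ in these coordinates.

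Conversely, a flat pair satisfies~\eqref{eq:tel} with $j=3$ and $\varphi_x=\mathrm d\varphi(x)^{-1}(\varphi-\varphi(x))$. \qed

\paragraph{Proof of Corollary~\ref{cor:top}.}
Suppose that $\nabla$ has zero curvature everywhere. Then the universal cover of $\M$ carries a parallel one-form that vanishes nowhere. This form is closed because $\nabla$ is torsion-free, so it is the differential of a function. The cover is compact, so the function has a critical point, which is a contradiction.

Hence $\nabla$ has nonzero curvature at some point. No ball around that point carries a parallel coframe. By the proof of Item~3, the order is $2$ on every small such ball. \qed

\subsection{Proof of Theorem~\ref{th:curv}}

Let $x$ have retraction coordinate $w$. Its flow line stays within $O(|w|)$ of $x^*$ and has length $O(|w|)$. Along it, $\omega_x=I+O(|w|)$. For every stream rule we therefore have
\begin{equation}\label{eq:Alin}
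A(x)=-w+O(|w|^2).
\end{equation}
By~\eqref{eq:Elin}, $V(x)=-\mathcal Jw+O(|w|^2)$. Thus $\Phi(x)$ has coordinate $w-\varpi(I+\lambda\mathcal J)w+O(|w|^2)$.

The form $(u,v)\mapsto\langle\Rm(w,u)v,w\rangle$ is symmetric, and the symmetric part of $QH$ is $\Sigma/2$. This gives the formula for $\langle\mathcal Jw,w\rangle$. Summing it over an orthonormal basis gives $\mathrm{tr}\,\mathcal J=\varrho/4$.

For $\varpi=1$ the derivative is $-\lambda\mathcal J$, which proves Item~1. In general the eigenvalues of $\mathrm D\Phi(x^*)$ have mean $1-\varpi(1+\lambda\varrho/(4d))$. This mean exceeds $1$ in Item~2, and is below $-1$ in the first part of Item~3. In both cases the spectral radius exceeds $1$. If the sectional curvatures at $x^*$ are nonnegative, then $\langle(I+\lambda\mathcal J)w,w\rangle\ge\|w\|^2$. Hence
\[
\|\mathrm D\Phi(x^*)\|^2\le1-2\varpi+\varpi^2\|I+\lambda\mathcal J\|^2,
\]
which is less than $1$ for small $\varpi>0$. \qed

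\subsection{Proof of Theorem~\ref{th:rounds}}

Put $\mu=1/\kappa\le1/10$ and $\sigma=1/20$. In the frame $(e_s,e_z)$ the Hessian of the objective is
\[
\begin{pmatrix}z\tanh z+\dfrac{\mu}{\cosh^2s\,\cosh^2z}&-\dfrac{\mu\tanh s\tanh z}{\cosh z}\\[2ex]-\dfrac{\mu\tanh s\tanh z}{\cosh z}&1\end{pmatrix}.
\]
Its determinant is at least $\mu/(\cosh^2s\cosh^2z)$, and on the stated box its trace is at most $1.11$. This proves the assertions following~\eqref{eq:inst}.

The problem is invariant under the reflection $(z,\xi)\mapsto(-z,-\xi)$. So at $x=(s_0,0)$ the mean upload has the form $-\psi(s_0)e_s$. The mean iteration stays on the geodesic $z=0$, where it reads
\begin{equation}\label{eq:scalar}
s\mapsto s-\varpi\psi(s).
\end{equation}
The reflection $s\mapsto-s$ shows that $\psi$ is odd. We analyze one round with $s_0>0$ and local iterates $(s_k,z_k)$. Set
\[
\sigma_B^2=\sigma^2/B,\qquad\Lambda=\alpha^2\sigma_B^2K,\qquad h=\min\{s_0,\ \alpha\mu K\tanh s_0\},\qquad D_k=s_0-s_k .
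\]
The $k$-th step is $a_ke_z-b_ke_s$, where
\[
a_k=-\alpha(z_k-\bar\xi_k),\qquad b_k=\alpha\mu\tanh s_k/\cosh z_k,
\]
and $\bar\xi_k$ is the batch mean. With $\ell_k^2=a_k^2+b_k^2$, formula~\eqref{eq:hyp} gives
\begin{align}
\sinh z_{k+1}&=\cosh\ell_k\sinh z_k+\frac{\sinh\ell_k}{\ell_k}\,a_k\cosh z_k,\label{eq:z}\\
\cosh z_{k+1}\,\sinh(s_k-s_{k+1})&=\frac{\sinh\ell_k}{\ell_k}\,b_k.\label{eq:s}
\end{align}

\paragraph{Step 1: the noisy coordinate.}
Assume inductively that $|z_k|\le2\sigma$. Then $|a_k|\le3\alpha\sigma$ and $\ell_k<0.2$. Replacing $\ell_k$ by $|a_k|$ in~\eqref{eq:z} gives $\sinh(z_k+a_k)$. As functions of $\ell^2\le0.04$, the coefficients $\cosh\ell$ and $\sinh\ell/\ell$ have derivatives at most $0.51$. Since $\mathrm{arcsinh}$ is $1$-Lipschitz,
\[
z_{k+1}=(1-\alpha)z_k+\alpha\bar\xi_k+\epsilon_k,\qquad|\epsilon_k|\le\alpha^2\mu^2(|z_k|+|a_k|)\le\alpha\sigma .
\]
Hence $|z_{k+1}|\le2\sigma$, and the bound $|z_k|\le1/10$ holds for all $k$.

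Let $Z_k$ solve the same recursion without $\epsilon_k$, with $Z_0=0$, and put $q=\sqrt\alpha\,\sigma_B$. Then
\[
\E Z_k^2=q^2\,\frac{1-(1-\alpha)^{2k}}{2-\alpha}.
\]
This is at most $q^2$, and it is at least $0.43q^2$ when $k\ge1/\alpha$. Let $M=\sup_k\|z_k\|_{L^2}$. Since $\|a_k\|_{L^2}\le M+q$, summing the geometric series gives $\|z_k-Z_k\|_{L^2}\le(2M+q)/100$. It follows that $M\le1.04q$ and $\|z_k-Z_k\|_{L^2}\le0.04q$. Therefore
\begin{equation}\label{eq:var}
\E z_k^2\le1.1\,\alpha\sigma_B^2\quad\text{for all }k,\qquad \E z_k^2\ge\alpha\sigma_B^2/3\quad\text{for }k\ge1/\alpha .
\end{equation}

\paragraph{Step 2: the slow coordinate.}
While $s_k>0$, equation~\eqref{eq:s} and the bounds on $z_k$ and $\ell_k$ give
\[
0.99\,b_k\le s_k-s_{k+1}\le1.01\,b_k,\qquad 0.99\,\alpha\mu\tanh s_k\le b_k\le\alpha\mu\tanh s_k .
\]
So $s_k$ stays positive and decreases. For each $k\le K$, either $s_k\le s_0/2$, or $\tanh s_j\ge\frac12\tanh s_0$ for all $j\le k$. On every sample path we conclude that
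\begin{equation}\label{eq:D}
0.49\,\frac kK\,h\le D_k\le1.01\,h,\qquad 0.485\,h\le\sum_{k<K}b_k\le\min\{1.02\,h,\ \alpha\mu Ks_0\}.
\end{equation}

\paragraph{Step 3: the stream.}
Let $y=(s_0-D,z)$, so that $\cosh\dist(x,y)=\cosh z\cosh D$. By~\eqref{eq:hyp},
\[
\langle\mathcal P_{y\to x}e_s,e_s\rangle=\frac{\cosh D+\cosh z}{1+\cosh z\cosh D},\qquad
\langle\mathcal P_{y\to x}e_z,e_s\rangle=-\frac{\sinh z\sinh D}{1+\cosh z\cosh D}.
\]
Since $\E_ka_k=-\alpha z_k$, RFedAGS satisfies the exact identity
\begin{equation}\label{eq:psi}
\psi(s_0)=\E\sum_{k<K}b_k\,\frac{\cosh D_k+\cosh z_k}{1+\cosh z_k\cosh D_k}
-\alpha\,\E\sum_{k<K}\frac{z_k\sinh z_k\sinh D_k}{1+\cosh z_k\cosh D_k}.
\end{equation}
The first fraction lies in $[1/\cosh z_k,1]\subset[0.99,1]$. The second lies between $z_k\tanh z_k\tanh(D_k/2)$ and $z_k\sinh z_k\tanh(D_k/2)$, hence between $0.99$ and $1.01$ times $z_k^2\tanh(D_k/2)$. It is nonnegative, so~\eqref{eq:D} gives
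\begin{equation}\label{eq:up}
\psi(s_0)\le\min\{1.02\,h,\ \alpha\mu Ks_0\}.
\end{equation}

If $\Lambda\le1/4$, then~\eqref{eq:var}, \eqref{eq:D} and~\eqref{eq:psi} give
\begin{equation}\label{eq:good}
\psi(s_0)\ge0.48\,h-0.57\,\Lambda h\ge h/3 .
\end{equation}

Suppose instead that $\Lambda\ge100$ and $\Lambda\ge10\alpha\mu K$. Then $\alpha K\ge40000$. At least $0.49K$ indices satisfy $K/2\le k<K$, and each of them has $k\ge1/\alpha$ and $D_k\ge h/5$. Using $\tanh u\ge0.76\min\{u,1\}$, we obtain
\begin{equation}\label{eq:bad}
\psi(s_0)\le1.02\,h-0.12\,\Lambda\min\{h/10,1\}\le-0.18\,h .
\end{equation}
The last step uses $\Lambda\ge100$ and $\Lambda\ge10\alpha\mu K\ge10h$. In this case the mean stream points away from the minimizer, although $s_k$ decreases on every local path.

\paragraph{Item 1.}
Consider any round. Since $KB\le n$, we have $\Lambda\ge(\alpha K)^2/(400n)$. If $\alpha K\ge200\sqrt n$, then $\Lambda\ge100$ and $\Lambda\ge\alpha K/(2\sqrt n)\ge10\alpha\mu K$, so $s$ increases by~\eqref{eq:bad}. Otherwise~\eqref{eq:tuning} gives $\varpi\alpha K\le4\max\{1,\alpha K\}\le800\sqrt n$, and we use~\eqref{eq:up}. In both cases
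\[
s-\varpi\psi(s)\ge(1-800\mu\sqrt n)\,s\ge e^{-1600\mu\sqrt n}s,
\]
because $800\mu\sqrt n\le1/2$. Iterating proves the claim.

\paragraph{Item 2.}
Here $\Lambda\le1/4$, so $h/3\le\psi(s)\le1.02h$ by~\eqref{eq:good} and~\eqref{eq:up}. For $0<s\le1$ we have $\frac34s\min\{1,\alpha\mu K\}\le h\le s$. Since $\psi$ is odd,
\begin{equation}\label{eq:contr}
|s-\psi(s)|\le\big(1-\tfrac14\min\{1,\alpha\mu K\}\big)|s|\qquad\text{for }|s|\le1.
\end{equation}
It remains to note that $\alpha K\ge\sqrt n$.

\paragraph{Item 3.}
Let $r=\dist(x,y_K)\ge D_K$. By~\eqref{eq:hyp},
\[
-\langle\Exp_x^{-1}(y_K),e_s\rangle=\frac r{\sinh r}\cosh z_K\sinh D_K=\frac{r}{\tanh r}\tanh D_K .
\]
The function $r/\sinh r$ decreases and $r/\tanh r$ increases, so this quantity lies in $[D_K,D_K\cosh z_K]$. By~\eqref{eq:D}, the tangent mean has $0.49h\le\psi\le1.02h$. Thus~\eqref{eq:contr} holds with $\alpha K=n$.

\paragraph{Item 4.}
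The hypotheses say that $\Lambda\ge100$ and $\Lambda\ge10\alpha\mu K$. By~\eqref{eq:scalar} and~\eqref{eq:bad}, each round increases $s$ by at least $0.18\varpi h$. Since $h$ is positive and nondecreasing in $s$, the iterates tend to infinity. \qed

\subsection{Proof of Theorem~\ref{th:mean}}\label{app:mean}

Take $\W=\mathcal H^d$. The objective is radial and strongly geodesically convex, so its flow follows geodesics to $x^*$ and $\mathcal B=\mathcal H^d$. Let $x=\Exp_{x^*}(re)$ with $\|e\|=1$, and identify tangent spaces along this geodesic by parallel transport. Then $A(x)=-re$. By isotropy, $H$ is a multiple of $I$ and $\Sigma=\sigma^2I/d$, so $QH=\sigma^2I/(2d)$.

In~\eqref{eq:hol}, the normal part of $Y(t)$ is $u^\perp\sinh(r(1-t))/\sinh r$, and $\Rm(e,u)v=\langle e,v\rangle u-\langle u,v\rangle e$. Since
\[
\int_0^1\frac{r\sinh(r(1-t))}{\sinh r}\,\mathrm dt=\tanh(r/2),
\]
we obtain
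\[
\mathcal E_x(x^*)[u,v]=\tanh(r/2)\big(\langle e,v\rangle u-\langle u,v\rangle e\big),\qquad
V(x)=\frac{(d-1)\sigma^2}{2d}\tanh(r/2)\,e .
\]
Substituting in~\eqref{eq:server} gives the recursion.

For $\varpi\le1$ its right side is nondecreasing in $r_t$. For $r_t>0$, it exceeds $r_t$ exactly when $(r_t/2)\coth(r_t/2)<\theta$. The function $u\coth u$ increases from $1$ to infinity on $(0,\infty)$. Hence the orbit converges monotonically to $0$ if $\theta\le1$, and to the unique positive fixed point if $\theta>1$ and $r_1>0$. The bounds on that point follow from $u<u\coth u<1+u$. \qed

\end{document}
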